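\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Random States Behind the Quantum Interpolating Ensemble:\\ Matrix Models and a Filtering Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt and Bures-Hall ensembles are the entanglement spectra of explicit random states. The quantum interpolating ensemble, which joins them as a parameter $\theta$ moves from $2$ to $1$, is defined by an eigenvalue density. In this work, a random state with exactly this spectrum is built from independent scalar variables, for every dimension $m$, every $\theta>0$ and every Laguerre exponent $a>-1$. Its coefficient matrix is $(I+U)T$, where $T$ is a triangular matrix of Bartlett type and $U$ is a palindromic product of rotations. The same construction realizes the $\theta$-deformed Cauchy-Laguerre two-matrix model. We then ask when a local filter, acting on the first subsystem of an independent Haar random state in $\C^m\otimes\C^n$, can reproduce the limiting spectrum. For $1<\theta<2$, $a/m\to\alpha$ and $n/m\to\kappa$, this is possible if and only if $\kappa\geq\theta+\alpha$, although $\kappa=1+\alpha$ suffices at both $\theta=1$ and $\theta=2$.
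\end{abstract}

\noindent\emph{Keywords:} random quantum states; interpolating ensemble; Cauchy two-matrix model; Givens rotations; free deconvolution.

\noindent Mathematics Subject Classification 2020: 60B20, 15B52, 81P40, 46L54

\section{Introduction and the Realization Problem}

Random density matrices serve as a reference for what entanglement to expect in a generic quantum state. An ensemble is most useful when it comes with a procedure that generates it, since the procedure explains its physical origin and allows it to be sampled. The two standard ensembles both have one.

Identify a vector in $\C^m\otimes\C^n$ with its $m\times n$ coefficient matrix. A Haar random state is then a normalized matrix $G$ of independent standard complex Gaussian variables. Applying a non-zero operator $F$, called a local filter, to the first subsystem leads to the reduced density matrix
\begin{equation}\label{eq:filter}
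\rho_F=\frac{FGG^\dagger F^\dagger}{\Tr\left(FGG^\dagger F^\dagger\right)}.
\end{equation}
For $n\geq m$, the choice $F=I$ gives the Hilbert-Schmidt ensemble~\cite{ZS}. The choice $F=I+U$, where $U$ is an independent unitary matrix with density proportional to $|\det(I+U)|^{2(n-m)}$ relative to Haar measure, gives the Bures-Hall ensemble. The latter construction is due to Osipov, Sommers and \.Zyczkowski~\cite{OSZ}; see also~\cite{SK}.

Wei and Witte~\cite{WW} joined the two spectra by the quantum interpolating ensemble
\begin{equation}\label{eq:f}
f(\bm\lambda)\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\left(\lambda_i^\theta-\lambda_j^\theta\right)\prod_{i=1}^m\lambda_i^a,\qquad\theta>0,\quad a>-1.
\end{equation}
It is the Bures-Hall ensemble for $\theta=1$, $a=n-m-\frac12$, and the Hilbert-Schmidt ensemble for $\theta=2$, $a=n-m$. Its unconstrained version is the $\theta$-deformed Bures ensemble of Forrester and Li~\cite{FLi},
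\begin{equation}\label{eq:h}
h(\bm x)\propto\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}\left(x_i^\theta-x_j^\theta\right)\prod_{i=1}^mx_i^ae^{-x_i},\qquad x_i>0.
\end{equation}
Throughout we write
\begin{equation}\label{eq:s}
s_j=a+1+\theta(m-j),\qquad d=\sum_{j=1}^ms_j.
\end{equation}
By homogeneity, $\sum_ix_i$ has the law ${\rm Gamma}(d)$ and is independent of $\bm\lambda=\bm x/\sum_ix_i$, which has the density~\eqref{eq:f}.

The correlation functions~\cite{FLi}, the average entropies~\cite{WW} and the equilibrium measure~\cite{FLiu,FLZ} of these ensembles have all been derived from the densities, and the endpoint cases continue to be studied in this way~\cite{WHW,HWWF}. On the side of matrix models, Cheliotis~\cite{Ch} and Forrester and Wang~\cite{FW} realized the Laguerre Muttalib-Borodin ensemble, which is~\eqref{eq:h} without the denominators, by triangular matrices. An interpolation of the form~\eqref{eq:filter}, with $F=(1-t)I+tU$, was proposed in~\cite[Eq.~(24)]{OSZ}. We are not aware of a realization of~\eqref{eq:f} in general dimension for any $\theta\neq1,2$.

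This leaves two questions. Which random state has the interpolating ensemble as its entanglement spectrum? Can it be a filtered Haar state~\eqref{eq:filter}, as it is at both ends?

Section~\ref{sec:models} answers the first question for all $m$, $\theta>0$ and $a>-1$ (Theorem~\ref{t:1}), and does the same for the associated two-matrix model (Theorem~\ref{t:2}). The filter $I+U$ survives, but both $U$ and the Gaussian state are deformed. Section~\ref{sec:app} turns the model into a preparation procedure and answers the second question at the level of the limiting spectrum (Theorem~\ref{t:3}). For $1<\theta<2$ and $a=O(m)$, a Haar state can be used precisely when $n$ is at least $\theta m+a$ to leading order. The dimension $n=m+a+O(1)$ of the endpoints therefore fails everywhere between them.

\section{Matrix Models of the $\theta$-deformed Ensembles}\label{sec:models}

The construction has three ingredients. The denominators $x_i+x_j$ come from a Gaussian integral over a Hermitian matrix $H$, as in~\cite{OSZ}. The powers $x_i^\theta$ come from triangular matrices, as in~\cite{Ch,FW}. Combining the two leaves a law for $H$ that is not unitarily invariant, and the third ingredient is a system of coordinates in which this law is a product measure.

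\subsection{Rotation coordinates of a Hermitian matrix}

For $j<k$ and $\zeta\in\C$, let $R_{jk}(\zeta)$ be the unitary matrix that acts on the coordinates $j,k$ by
\[
\frac1{\sqrt{1+|\zeta|^2}}\begin{pmatrix}1&i\bar\zeta\\ i\zeta&1\end{pmatrix}
\]
and fixes the others. For $\zeta\in\R$, let $R_{jj}(\zeta)$ multiply the coordinate $j$ by $(1+i\zeta)/\sqrt{1+\zeta^2}$. In both cases $R(-\zeta)=R(\zeta)^{-1}$. Given an array $\bm\zeta=(\zeta_{jk})_{1\leq j\leq k\leq m}$ with real diagonal, put $R_{jk}=R_{jk}(\zeta_{jk})$ and
\begin{equation}
V(\bm\zeta)=B_m\cdots B_2B_1,\qquad B_j=R_{jm}\cdots R_{j,j+1}R_{jj}.
\end{equation}
The unitary matrix of our model runs through the rotations in lexicographic order and then back:
\begin{equation}\label{eq:U}
U=V(-\bm\zeta)^{-1}V(\bm\zeta)=\left(R_{11}R_{12}\cdots R_{1m}R_{22}\cdots R_{mm}\right)\left(R_{mm}\cdots R_{22}R_{1m}\cdots R_{12}R_{11}\right).
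\end{equation}
We abbreviate $u_{jk}=u_{kj}=(1+|\zeta_{jk}|^2)^{-1}$. Let $\mathcal T$ be the group of complex lower triangular matrices with positive diagonal. For a Hermitian matrix $H$, let $K=K(H)$ be the unique element of $\mathcal T$ with
\begin{equation}
K^\dagger(I+H^2)K=I.
\end{equation}
Differentials denote Lebesgue measure on the independent real coordinates.

The next lemma is an explicit case of the rank-one reduction of Gindikin and Karpelevich~\cite{GK}. Related coordinates and matrix integrals appear in~\cite{Lu,Ne}. We give a direct proof of the form needed here.

\begin{lemma}\label{l:coord}
There is a diffeomorphism $H\mapsto\bm\zeta$ from the $m\times m$ Hermitian matrices onto $\R^m\times\C^{m(m-1)/2}$ such that
\begin{equation}\label{eq:coord}
(I\pm iH)K=V(\pm\bm\zeta),\qquad K_{jj}^2=\prod_{k=1}^mu_{jk},\qquad\prod_{j=1}^mK_{jj}^{2(j-1)}\dd H=\dd\bm\zeta.
\end{equation}
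If $m=p+q$, the matrices $H=\left(\begin{smallmatrix}0&Z\\Z^\dagger&0\end{smallmatrix}\right)$ with $Z$ of size $p\times q$ correspond to the arrays in which $\zeta_{jk}=0$ unless $j\leq p<k$. On this subspace,
\begin{equation}\label{eq:chiral}
\prod_{j=1}^pK_{jj}^{2(j-1)}\prod_{k=1}^qK_{p+k,p+k}^{2(k-1)}\dd Z=\prod_{j=1}^p\prod_{k=1}^q\dd\zeta_{j,p+k}.
\end{equation}
\end{lemma}

\begin{proof}
For $m=1$ take $\zeta_{11}=H$. For $m>1$ write $H=\left(\begin{smallmatrix}\eta&v^\dagger\\v&H_0\end{smallmatrix}\right)$. By induction, $H_0$ has coordinates $\bm\zeta_0=(\zeta_{jk})_{2\leq j\leq k}$ and a matrix $K_0=K(H_0)$, both indexed by $2,\dots,m$. Put
\[
w=K_0^\dagger v,\qquad N_k=\Big(1+\sum_{l>k}|w_l|^2\Big)^{1/2},\qquad N=N_1,
\]
and define the remaining coordinates by
\begin{equation}\label{eq:newrow}
\zeta_{1k}=\frac{w_k}{N_k}\quad(k\geq2),\qquad\zeta_{11}=\frac{\eta-v^\dagger H_0(I+H_0^2)^{-1}v}{N^2}.
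\end{equation}
For fixed $H_0$ this is a triangular diffeomorphism in $(w_m,\dots,w_2,\eta)$, and $N_k^{-2}=\prod_{l>k}u_{1l}$.

Let $P_\pm=R_{1m}(\pm\zeta_{1m})\cdots R_{12}(\pm\zeta_{12})$. Applying the factors in turn to the basis vectors shows that the first column of $P_\pm$ is $N^{-1}(1,\pm iw)$. It also shows that the lower right block $C$ is lower triangular, with diagonal entries $\sqrt{u_{1k}}$. This block is the same for both signs, because $P_+$ and $P_-$ are conjugate by ${\rm diag}(-1,1,\dots,1)$. Unitarity now gives
\[
P_\pm=\begin{pmatrix}N^{-1}&\pm iw^\dagger C\\ \pm iN^{-1}w&C\end{pmatrix},\qquad C^\dagger(I+ww^\dagger)C=I.
\]
Hence $(K_0C)^\dagger(I+H_0^2+vv^\dagger)K_0C=I$. The middle factor is the lower right block of $I+H^2$, so by uniqueness $K_0C$ is the lower right block of $K$. This proves the formula for $K_{jj}^2$ when $j\geq2$.

It follows that the unitary matrices $(I\pm iH)K$ and $(1\oplus V(\pm\bm\zeta_0))P_\pm$ have the same last $m-1$ columns. Their first columns then differ by a phase, which is the ratio of their determinants. By the Schur complement formula and $(I+H_0^2)^{-1}=K_0K_0^\dagger$,
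\[
\frac{\det(I\pm iH)}{\det(I\pm iH_0)}=1\pm i\eta+v^\dagger(I\pm iH_0)^{-1}v=N^2(1\pm i\zeta_{11}).
\]
Since $\det P_\pm=1$ and $\det C=N^{-1}$, the phase is $NK_{11}(1\pm i\zeta_{11})$. Its modulus is one, so $K_{11}^2=\prod_ku_{1k}$ and the phase is that of $R_{11}(\pm\zeta_{11})$. The first two identities of~\eqref{eq:coord} follow. The third is the product of
\[
\dd H_0=\prod_{j\geq2}(K_0)_{jj}^{2(2-j)}\dd\bm\zeta_0,\qquad
\dd v=\prod_{j\geq2}(K_0)_{jj}^{-2}\,u_{1j}^{2-j}\dd\zeta_{1j},\qquad
\dd\eta=\Big(\prod_{j\geq2}u_{1j}^{-1}\Big)\dd\zeta_{11}.
\]

For the last statement we use induction on $p$, starting from $H=0$ when $p=0$. Suppose that $H_0$ has vanishing diagonal blocks of sizes $p-1$ and $q$. Then $K_0$ is block diagonal and $H_0(I+H_0^2)^{-1}$ has vanishing diagonal blocks. By~\eqref{eq:newrow}, the conditions $\eta=v_2=\dots=v_p=0$ are therefore equivalent to $\zeta_{11}=\dots=\zeta_{1p}=0$. The remaining components of $v$ have the volume element
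\[
\prod_{k=1}^q(K_0)_{p+k,p+k}^{-2}\,u_{1,p+k}^{1-k}\dd\zeta_{1,p+k}.
\]
The second identity of~\eqref{eq:coord} gives $\prod_{k=1}^q(K_0)_{p+k,p+k}^2=\prod_{j=2}^pK_{jj}^2$. Multiplying by the volume element for $H_0$ yields~\eqref{eq:chiral}.
\end{proof}

\subsection{The interpolating ensemble}

For positive $\bm c=(c_1,\dots,c_m)$, a \emph{triangular matrix with shapes $\bm c$} is a random $T\in\mathcal T$ with independent entries, where $T_{jj}^2\sim{\rm Gamma}(c_j)$ and the entries below the diagonal are standard complex Gaussian. Its law is proportional to $e^{-\Tr TT^\dagger}\omega_{\bm c}(\mathrm dT)$, where
\[
\omega_{\bm c}(\mathrm dT)=\prod_jT_{jj}^{2c_j-1}\dd T_{jj}\prod_{j>k}\dd T_{jk}.
\]
Computing the Jacobian column by column shows that, for fixed $K\in\mathcal T$, the substitution $L=KT$ gives
\begin{equation}\label{eq:left}
\omega_{\bm c}(\mathrm dL)=\prod_jK_{jj}^{2c_j+2(j-1)}\,\omega_{\bm c}(\mathrm dT).
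\end{equation}
We use the following theorem of Cheliotis~\cite{Ch}; see also~\cite{FW}. If $c_j=c+1+\theta(m-j)$ with $c>-1$ and $\theta>0$, then the eigenvalues of $TT^\dagger$ have density proportional to
\begin{equation}\label{eq:MB}
\prod_{i<j}(x_i-x_j)\left(x_i^\theta-x_j^\theta\right)\prod_ix_i^ce^{-x_i}.
\end{equation}
The order of the shapes may be reversed, since reflection in the antidiagonal preserves singular values.

\begin{theorem}\label{t:1}
Let $m\geq1$, $\theta>0$ and $a>-1$. Let $\zeta_{jj}\in\R$ and $\zeta_{jk}\in\C$, $j<k$, be independent, with densities proportional to
\begin{equation}\label{eq:laws}
\left(1+\zeta_{jj}^2\right)^{-s_j-\frac12}\qquad\text{and}\qquad\left(1+|\zeta_{jk}|^2\right)^{-s_j-s_k-1}.
\end{equation}
Let $U$ be given by~\eqref{eq:U}, and let $T$ be an independent triangular matrix with shapes $s_j+\frac12$. Then the eigenvalues of
\begin{equation}\label{eq:X}
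X=\tfrac14(I+U)TT^\dagger(I+U^\dagger)
\end{equation}
have the density~\eqref{eq:h}, and those of $X/\Tr X$ have the density~\eqref{eq:f}.
\end{theorem}

\begin{remark}
The variables are elementary. One may take $\zeta_{jk}=g/\sqrt\gamma$ with $g$ standard complex Gaussian and $\gamma\sim{\rm Gamma}(s_j+s_k)$, and $\zeta_{jj}=g/\sqrt{2\gamma}$ with $g$ standard real Gaussian and $\gamma\sim{\rm Gamma}(s_j)$. An exact sample of $X$ thus takes $O(m^2)$ independent variables and $O(m^3)$ operations.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Consider the measure on pairs $(L,H)$, with $L\in\mathcal T$ and $H$ Hermitian, given by
\begin{equation}\label{eq:joint}
e^{-\Tr L^\dagger(I+H^2)L}\,\omega_{\bm s+1/2}(\mathrm dL)\dd H.
\end{equation}
Let $\bm x$ be the eigenvalues of $LL^\dagger$. In an eigenbasis of this matrix,
\[
\Tr\left(LL^\dagger H^2\right)=\sum_jx_jH_{jj}^2+\sum_{j<k}(x_j+x_k)|H_{jk}|^2.
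\]
Integration over $H$ therefore produces a constant times $\prod_jx_j^{-1/2}\prod_{j<k}(x_j+x_k)^{-1}$. By~\eqref{eq:MB} with $c=a+\frac12$, the marginal of $\bm x$ under~\eqref{eq:joint} is proportional to~\eqref{eq:h}.

Now substitute $L=K(H)T$. By~\eqref{eq:left} and~\eqref{eq:coord}, the measure~\eqref{eq:joint} becomes
\[
\prod_ju_{jj}^{s_j+\frac12}\prod_{j<k}u_{jk}^{s_j+s_k+1}\dd\bm\zeta\;\times\;e^{-\Tr TT^\dagger}\omega_{\bm s+1/2}(\mathrm dT).
\]
Up to a constant, this is the product law in the statement. Finally,~\eqref{eq:coord} gives
\[
2K=V(\bm\zeta)+V(-\bm\zeta)=V(-\bm\zeta)(I+U),
\]
so $LL^\dagger$ is unitarily conjugate to $X$.
\end{proof}

\begin{remark}
For $\theta=1$ and $a=n-m-\frac12$ the shapes are $n-j+1$, so $TT^\dagger$ is distributed as $GG^\dagger$ by Bartlett's decomposition. The matrix $H$ has density proportional to $\det(I+H^2)^{-n}$, and $U$ is conjugate to its Cayley transform. In this case the theorem reduces to the Bures-Hall construction of~\cite{OSZ}. For $\theta=2$ and $a=n-m$ it gives a second realization of the Wishart spectrum, in which $U$ is still random.
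\end{remark}

\subsection{The two-matrix model}

The correlation functions in~\cite{FLi,WW} are computed through a $\theta$-deformation of the Cauchy two-matrix model~\cite{BGS}, with eigenvalue density proportional to
\begin{equation}\label{eq:cauchy}
\frac{\prod_{i<j}(x_i-x_j)(x_i^\theta-x_j^\theta)(y_i-y_j)(y_i^\theta-y_j^\theta)}{\prod_{j,k=1}^m(x_j+y_k)}\prod_{i=1}^mx_i^ay_i^be^{-x_i-y_i}.
\end{equation}
It is realized by keeping only the rotations that connect the two halves of $\C^{2m}$.

\begin{theorem}\label{t:2}
Let $\theta>0$, $a,b>-1$ and $a+b>-1$, and put $t_k=b+1+\theta(m-k)$. In an array of size $2m$, let $\zeta_{j,m+k}$, $1\leq j,k\leq m$, be independent with densities proportional to $(1+|\zeta|^2)^{-s_j-t_k}$ on $\C$, and let all other entries vanish. Then
\[
\tfrac12\left(V(\bm\zeta)+V(-\bm\zeta)\right)=K_1\oplus K_2
\]
with $m\times m$ blocks. Let $T_1,T_2$ be triangular matrices with shapes $\bm s,\bm t$, independent of each other and of $\bm\zeta$. The squared singular values of $K_1T_1$ and $K_2T_2$ have the joint density~\eqref{eq:cauchy}.
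\end{theorem}

\begin{proof}
For $H=\left(\begin{smallmatrix}0&Z\\Z^\dagger&0\end{smallmatrix}\right)$ we have $I+H^2=(I+ZZ^\dagger)\oplus(I+Z^\dagger Z)$, so $K(H)=K_1\oplus K_2$. Consider the measure
\[
e^{-\Tr L_1^\dagger(I+ZZ^\dagger)L_1-\Tr L_2^\dagger(I+Z^\dagger Z)L_2}\,\omega_{\bm s}(\mathrm dL_1)\,\omega_{\bm t}(\mathrm dL_2)\dd Z.
\]
In eigenbases of $L_1L_1^\dagger$ and $L_2L_2^\dagger$, the part of the exponent that involves $Z$ is $-\sum_{j,k}(x_j+y_k)|Z_{jk}|^2$. Integrating over $Z$ and using~\eqref{eq:MB} gives~\eqref{eq:cauchy}. On the other hand, substitute $L_1=K_1T_1$ and $L_2=K_2T_2$. By~\eqref{eq:left} and Lemma~\ref{l:coord}, the measure becomes the product of the laws of $T_1$ and $T_2$ with a multiple of $\prod_{j,k}u_{j,m+k}^{s_j+t_k}\dd\zeta_{j,m+k}$. The last measure is finite because $s_j+t_k\geq a+b+2>1$.
\end{proof}

\section{Applications to Quantum Information Theory}\label{sec:app}

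We first read Theorem~\ref{t:1} as a way to prepare states. We then describe the spectrum of a large system and use it to decide when a Haar state can replace $T$.

\subsection{Preparation with one auxiliary qubit}

Prepare the state in $\C^m\otimes\C^m$ with coefficient matrix $T/\sqrt{\Tr TT^\dagger}$, together with a qubit in the state $|+\rangle$. Apply $U$ to the first subsystem, controlled on the qubit, and measure the qubit in the basis $|\pm\rangle$. Given $U$ and $T$, the outcome $+$ has probability $p=\Tr X/\Tr TT^\dagger$ and leaves the reduced state $X/\Tr X$. Selecting this outcome reweights the ensemble by $p$, but the law of the spectrum is unaffected.

\begin{corollary}\label{c:prep}
For $\theta>0$ and $a>-1$, the variable $p$ has the law ${\rm Beta}(d,m^2/2)$ and is independent of the spectrum $\bm\lambda$ of $X/\Tr X$. Conditionally on the outcome $+$, the entanglement spectrum has the density~\eqref{eq:f}. This outcome has overall probability $2d/(2d+m^2)$, which tends to $\theta/(\theta+1)$ as $m\to\infty$ with $a$ fixed.
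\end{corollary}

\begin{proof}
The variable $\Tr TT^\dagger$ is a sum of independent gamma variables of total shape $d+m^2/2$. It is independent of $U$ and of the direction of $T$, hence of $(p,\bm\lambda)$. By Theorem~\ref{t:1}, $\Tr X=p\Tr TT^\dagger$ has the law ${\rm Gamma}(d)$ and is independent of $\bm\lambda$. For bounded $\varphi$ and integers $k\geq0$, in terms of rising factorials,
\[
(d+m^2/2)_k\,\E\left[p^k\varphi(\bm\lambda)\right]=\E\left[(\Tr X)^k\varphi(\bm\lambda)\right]=(d)_k\,\E[\varphi(\bm\lambda)].
\]
Since $0\leq p\leq1$, these moments determine the joint law.
\end{proof}

\subsection{The limiting entanglement spectrum}

From now on $\theta$ is fixed, $m\to\infty$ and $a/m\to\alpha\in[0,\infty)$. Put $\tau=\theta+\alpha$ and, with principal branches,
\begin{equation}
J(w)=w\left(\frac{w-\alpha}{w-\tau}\right)^{1/\theta}\left(\frac{w+\alpha}{w+\tau}\right)^{1/\theta},\qquad
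\mathcal J(w)=w^\theta\,\frac{w^2-\alpha^2}{w^2-\tau^2}.
\end{equation}
The function $J$ is odd and analytic outside $[-\tau,\tau]$, and $\mathcal J$ continues $J^\theta$ meromorphically across $w=\tau$.

For $\alpha=0$, the measure below is the equilibrium measure that was identified with a Raney distribution, in the variable $x^\theta$, in~\cite{FLiu,FLZ}. Relations of the same form appear in~\cite[Sec.~3.2]{FLZ}. We include a proof because we need convergence and general $\alpha$. It uses shift operators and nested contours in the manner of~\cite{BC}.

\begin{proposition}\label{p:limit}
Let $\theta>0$. Under~\eqref{eq:h}, the empirical distribution of the $x_i/m$ converges weakly in probability to a compactly supported measure $\mu$ of mean $\mu_1=\alpha+\theta/2$. With $M(z)=\int\frac x{z-x}\,\mu(\mathrm dx)$, one has
\begin{align}
w&=J(w)-M(J(w))+M(-J(w))&&\text{for $w$ near $\infty$},\label{eq:outer}\\
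w&=\tau+\theta\int\frac{x^\theta}{\mathcal J(w)-x^\theta}\,\mu(\mathrm dx)&&\text{for $w$ near $\tau$}.\label{eq:inner}
\end{align}
\end{proposition}

\begin{proof}
For any positive $c_1,\dots,c_m$,
\begin{equation}\label{eq:Z}
\mathcal Z(\bm c):=\int_{\R_+^m}\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}\prod_jx_j^{c_j-1}e^{-x_j}\dd x_j=\prod_j\Gamma(c_j)\prod_{i<j}\frac{c_i-c_j}{c_i+c_j}.
\end{equation}
For $m=2$ this is the mean of a beta variable. In general, one expands the product by Schur's Pfaffian identity, bordered by ones if $m$ is odd, integrates term by term, and applies the identity again.

Let $p_r=\sum_ix_i^r$ with $r>0$. In the average of a symmetric function, $\prod_{i<j}(x_i^\theta-x_j^\theta)$ may be replaced by its leading monomial. Hence
\[
\E[p_r]=\sum_k\frac{\mathcal Z(\bm s+r\bm e_k)}{\mathcal Z(\bm s)},\qquad
\E[p_r^2]=\sum_{k,l}\frac{\mathcal Z(\bm s+r\bm e_k+r\bm e_l)}{\mathcal Z(\bm s)}.
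\]
By~\eqref{eq:Z}, for any $\bm s$ with distinct positive entries, the $k$-th term of the first sum is $r^{-1}\Res_{v=s_k}g_r(v)$, where
\[
g_r(v)=\frac{(2v+r)\Gamma(v+r)}{2\Gamma(v+1)}\prod_{j=1}^m\frac{(v-s_j+r)(v+s_j)}{(v-s_j)(v+s_j+r)}.
\]

First take $r=\theta\ell$ with $\ell$ a positive integer, and let $m>\ell$. The product telescopes, the only poles in $\Re v>0$ are $s_1,\dots,s_\ell$, and $m^{-r}g_r(mw)\to\mathcal J(w)^\ell$ uniformly on each small circle about $\tau$. Therefore
\begin{equation}\label{eq:thetamom}
m^{-1-r}\,\E[p_r]\longrightarrow\frac1{\theta\ell}\Res_{w=\tau}\mathcal J(w)^\ell.
\end{equation}
In the second moment, the sum over $l$ vanishes by antisymmetry when $\bm s+r\bm e_k$ has a repeated entry, that is, when $k>\ell$. For $k\leq\ell$ we apply the residue formula to $\bm s+r\bm e_k$. For small $\epsilon$ and large $m$, this gives
\[
\E[p_r^2]=\frac1{(2\pi ir)^2}\oint\!\!\oint g_r(v)g_r(v')\,\frac{(v'-v)^2}{(v'-v)^2-r^2}\,\frac{(v'+v+r)^2}{(v'+v+r)^2-r^2}\dd v\dd v'
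\]
over the circles $|v-m\tau|=\epsilon m$ and $|v'-m\tau|=2\epsilon m$. The last two factors are $1+O(m^{-2})$, so the variance of $m^{-1-r}p_r$ tends to zero. The limits~\eqref{eq:thetamom} grow at most exponentially in $\ell$. The method of moments in the variable $x^\theta$ now gives convergence to a compactly supported $\mu$. By uniform integrability, $m^{-1-r}\E[p_r]\to\mu_r:=\int x^r\mu(\mathrm dx)$ for every $r>0$. Lagrange inversion of $\mathcal J$ at its simple pole $\tau$ turns~\eqref{eq:thetamom} into~\eqref{eq:inner}.

Next let $r$ be an odd integer. Then $g_r$ is rational and $g_r(-v-r)=-g_r(v)$, so its residues at $s_k$ and $-s_k-r$ agree. Thus $2r\,\E[p_r]$ is the sum of all its residues. On a large circle $m^{-r}g_r(mw)\to J(w)^r$, whence $2r\mu_r=[w^{-1}]J(w)^r$. The case $r=1$ gives the stated mean. For even $r$ this coefficient vanishes by parity. By Lagrange inversion at infinity, the inverse of $J$ is
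\begin{equation}\label{eq:series}
z-\sum_{r\geq1}\frac{z^{-r}}r\,[w^{-1}]J(w)^r=z-2\sum_{r\ {\rm odd}}\mu_rz^{-r},
\end{equation}
which is~\eqref{eq:outer}.
\end{proof}

Since $m^{-2}\sum_ix_i\to\mu_1$, the empirical distribution of the $m\lambda_i$ under~\eqref{eq:f} converges to the dilation $\bar\mu$ of $\mu$ that has mean one.

\subsection{The threshold for local filtering}

At $\theta=1$ and $\alpha=0$, the measure $\bar\mu$ is the free multiplicative convolution of an arcsine law with a Marchenko-Pastur law~\cite{MNPZ}, which reflects the form~\eqref{eq:filter}. The following theorem determines when a Marchenko-Pastur factor exists inside the interpolating range.

\begin{theorem}\label{t:3}
Let $1<\theta<2$, $a/m\to\alpha\in[0,\infty)$ and $n/m\to\kappa\in(0,\infty)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are non-zero $m\times m$ matrices $F=F_m$, possibly random but independent of the $m\times n$ Gaussian matrix $G$, such that the empirical eigenvalue distribution of $m\rho_F$ converges weakly in probability to $\bar\mu$.
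\item[(ii)] $\kappa\geq\theta+\alpha$.
\end{enumerate}
When they hold, the $F_m$ can be taken deterministic and diagonal.
\end{theorem}

\begin{remark}
At both $\theta=1$ and $\theta=2$, statement (i) holds with $\kappa=1+\alpha$. As $\theta\downarrow1$ the threshold tends to this value, but as $\theta\uparrow2$ it tends to $2+\alpha$. For fixed $a$, a small decrease of $\theta$ from the Hilbert-Schmidt value thus nearly doubles the dimension that the second subsystem must have. In particular, no choice of the parameter in~\cite[Eq.~(24)]{OSZ}, where $n=m$, gives the limiting spectrum of~\eqref{eq:f} for any $1<\theta<2$.
\end{remark}

We write $\C^\pm$ for the open upper and lower half-planes, and use the following theorem of Silverstein~\cite{Si}. Suppose that the $F_m$ are deterministic and that the empirical distribution of $F_m^\dagger F_m$ converges to a probability measure $\nu$ on $[0,\infty)$. Then that of $m^{-1}F_mGG^\dagger F_m^\dagger$ converges almost surely. For $z\in\C^+$, the transform $M(z)$ of the limit, defined as in Proposition~\ref{p:limit}, is the unique solution with $(\kappa+M(z))/z\in\C^-$ of
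\begin{equation}\label{eq:MP}
M(z)=\psi_\nu\!\left(\frac{\kappa+M(z)}z\right),\qquad\psi_\nu(y)=\int\frac{ty}{1-ty}\,\nu(\mathrm dt).
\end{equation}
The task is to decide when our $M$ satisfies~\eqref{eq:MP} for some $\nu$. The relation~\eqref{eq:outer} continues $M$ through its cut, which leads us to the functions
\begin{equation}\label{eq:Y}
z=J(w),\qquad\mathcal M(w)=z-w+M(-z),\qquad Y(w)=\frac{\kappa+\mathcal M(w)}z.
\end{equation}
We also need one inequality.

\begin{lemma}\label{l:ineq}
If $1<\theta<2$ and $\xi=iu$ with $u>0$, then
\[
\Re\left(\frac{\theta\xi^\theta}{\xi^\theta-1}-\frac\xi{\xi+1}\right)\geq0.
\]
\end{lemma}

\begin{proof}
On the imaginary axis, $\xi/(\xi+1)$ and $\xi/(\xi-1)$ have the same real part. The quantity in question is therefore $\Re(\xi\beta'(\xi)/\beta(\xi))$, where
\[
\beta(\xi)=\frac{\xi^\theta-1}{\xi-1}=\theta\int_0^1(1-t+t\xi)^{\theta-1}\dd t.
\]
The integral shows that $\beta$ maps $\C^+$ into itself and is positive on $(0,\infty)$. Hence $\log\beta$ maps $\C^+$ into itself and is real on $(0,\infty)$. Its Nevanlinna representation gives $\beta'/\beta=B+\int_{[0,\infty)}(\xi+t)^{-2}\sigma(\mathrm dt)$ with $B$ real and $\sigma\geq0$. It remains to note that $\Re\left(iu(iu+t)^{-2}\right)=2u^2t/(u^2+t^2)^2\geq0$.
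\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}, (i) implies (ii)]
Fix a bounded metric for weak convergence. For each $m$, some value of $F_m$ has a conditional expected distance to $\bar\mu$ no larger than the unconditional one. By independence we may thus take $F_m$ deterministic, and we scale it so that $\Tr F_m^\dagger F_m=m\mu_1/\kappa$. The variable $m^{-2}\Tr(F_mGG^\dagger F_m^\dagger)$ has mean tending to $\mu_1$ and variance at most $nm^{-4}(\Tr F_m^\dagger F_m)^2\to0$. So the spectrum of $m^{-1}F_mGG^\dagger F_m^\dagger$ converges to $\mu$.

The empirical distributions of $F_m^\dagger F_m$ have a fixed mean and are therefore tight. A subsequential limit $\nu$ satisfies~\eqref{eq:MP}. The map $z\mapsto(\kappa+M(z))/z$ is conformal at infinity and real on the real axis there. Consequently $\psi_\nu$ continues with real values across an interval about $0$, and $\nu$ has compact support by Stieltjes inversion.

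Suppose that $\delta=\tau-\kappa>0$, and consider~\eqref{eq:Y} for real $w>\tau$. There $z>0$ and
\begin{equation}\label{eq:oneminus}
1-Y=\frac1z\left(w-\kappa+\int\frac x{x+z}\,\mu(\mathrm dx)\right).
\end{equation}
We claim that $Y'<0$ on $(\tau,\infty)$. The function
\[
\frac{wJ'(w)}{J(w)}=1-\frac{2(\tau+\alpha)w^2}{(w^2-\alpha^2)(w^2-\tau^2)}
\]
increases from $-\infty$ to $1$, so $J$ has a single critical point $w_c$. On $(\tau,w_c]$ we have $J'\leq0$, and~\eqref{eq:oneminus} gives $Y'\leq-1/z<0$. On $(w_c,\infty)$ the function $J$ has an analytic inverse, whose expansion at infinity is~\eqref{eq:series}. By Pringsheim's theorem this series converges for $|z|>J(w_c)$, so $\mu$ is supported in $[0,J(w_c)]$. Hence $\mathcal M=M(z)$ on $(w_c,\infty)$. There $z$ has positive derivative in $w$ and $(\kappa+M(z))/z$ has negative derivative in $z$. This proves the claim.

Thus $Y$ is an analytic diffeomorphism of $(\tau,\infty)$ onto $(0,1)$. The function $\mathcal M\circ Y^{-1}$ is analytic on $(0,1)$ and equals $\psi_\nu$ near $0$. By Pringsheim's theorem again, $\nu$ is supported in $[0,1]$, and $\psi_\nu(Y)=\mathcal M=zY-\kappa$ for all $w>\tau$. With $\varepsilon=1-Y$, this reads
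\begin{equation}\label{eq:eps}
\int_{[0,1]}\frac{t\,\nu(\mathrm dt)}{1-t+t\varepsilon}=z-\frac\kappa{1-\varepsilon}.
\end{equation}

Let $w\downarrow\tau$. Then $z\to\infty$ and $w=\tau+cz^{-\theta}+O(z^{-2\theta})$, where $c=\Res_{w=\tau}\mathcal J>0$. From~\eqref{eq:oneminus},
\[
\varepsilon z=\delta+\mu_1z^{-1}+cz^{-\theta}+O(z^{-2}).
\]
It follows that $z^{-1}=\varepsilon/\delta+O(\varepsilon^2)$, and then that
\[
z=\frac\delta\varepsilon+\frac{\mu_1}\delta+c\,\delta^{-\theta}\varepsilon^{\theta-1}+O(\varepsilon).
\]
Multiplying~\eqref{eq:eps} by $\varepsilon$ and letting $\varepsilon\to0$ gives $\nu(\{1\})=\delta$. After removing this atom,
\[
\int_{[0,1)}\frac{t\,\nu(\mathrm dt)}{1-t+t\varepsilon}=\frac{\mu_1}\delta-\kappa+c\,\delta^{-\theta}\varepsilon^{\theta-1}+O(\varepsilon).
\]
The left side is non-increasing in $\varepsilon$, so it never exceeds its limit at $0$. The right side does exceed that limit for small $\varepsilon$, because $0<\theta-1<1$. This contradiction proves $\kappa\geq\tau$.
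\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}, (ii) implies (i)]
Assume $\kappa\geq\tau$. We invert $Y$ over the whole lower half-plane and read off $\nu$ from a Nevanlinna representation.

\emph{Step 1: the two sheets.} On $\C^+$ let
\[
\phi(w)=\arg w+\frac1\theta\arg\frac{w-\alpha}{w-\tau}+\frac1\theta\arg\frac{w+\alpha}{w+\tau}.
\]
This is a bounded harmonic branch of $\arg J$, and $\phi(-\bar w)=\pi-\phi(w)$. It equals $\pi/2$ on the imaginary axis. Its boundary values are $-\pi/\theta$ on $(\alpha,\tau)$ and $0$ on $(0,\alpha)\cup(\tau,\infty)$. So $-\pi/\theta<\phi<\pi/2$ in the first quadrant, and $\phi>\pi/2$ in the second. Put
\[
D_+=\{0<\phi<\pi\},\qquad D_-=\{\phi<0\}.
\]
By the maximum principle for bounded harmonic functions, every component of $D_-$ adjoins $(\alpha,\tau)$ and every component of $D_+$ meets the imaginary axis. Since $D_-$ contains a connected one-sided neighbourhood of $(\alpha,\tau)$, and $D_+$ contains the positive imaginary axis, both sets are connected. We have $J(D_+)\subset\C^+$ and $\mathcal J(D_-)\subset\C^-$. By analytic continuation,~\eqref{eq:outer} holds on $D_+$ and~\eqref{eq:inner} holds on $D_-$.

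In particular $J$ is injective on $D_+$. It extends continuously to the closed upper half-plane as a map to the Riemann sphere, with zeros $0,\pm\alpha$ and poles $\pm\tau,\infty$. At all other real points the boundary values of $\phi$ lie outside $(0,\pi)$. Hence $J\colon D_+\to\C^+$ is proper, and so is a conformal bijection.

On $\Sigma=\{-\pi/2<\phi<\pi\}$, define $\mathcal M$ by~\eqref{eq:Y} where $|\phi|<\pi/2$, and by $\mathcal M=M(z)$ on $D_+$. The definitions agree on the overlap by~\eqref{eq:outer}. Thus $Y=(\kappa+\mathcal M)/z$ is analytic on $\Sigma$. Since $\kappa>1$, on $D_+$ we have
\begin{equation}\label{eq:phys}
Y=\frac{\kappa-1}z+\int\frac{\mu(\mathrm dx)}{z-x}\in\C^-.
\end{equation}
Let $\Omega=\{w\in\Sigma:\Im Y(w)<0\}$, an open set containing $D_+$.

\emph{Step 2: the map $Y\colon\Omega\to\C^-$ is proper.} Let $w_k\in\Omega$ tend to a boundary point $w_*$ of $\Omega$ in the Riemann sphere, and let $z_k=J(w_k)\to z_*$. By Step 1, $z_*\notin\C^+$. As $-\pi/2<\arg z_k<\pi$, there are five cases. We pass to subsequences where needed.

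(a) $z_*=\infty$. If $w_k\in D_+$, then $Y\to0$ and $\mathcal M/Y\to\mu_1/\kappa$. Otherwise $\Im z_k\leq0<\Re z_k$ and $w_*\in\{\tau,\infty\}$, and~\eqref{eq:Y} gives $Y\to1$ or $Y\to0$ respectively.

(b) $z_*=0$. Put $\chi=\mu((0,\infty))\leq1$. By dominated convergence, $M(z)\to-\chi$ as $z\to0$ with $\Re z\leq0$. If $\Re z_k\leq0$, then $\kappa+\mathcal M\to\kappa-\chi>0$. If $\Re z_k>0$, then $w_*\in\{0,\alpha\}$ and $\kappa+\mathcal M\to\kappa-w_*-\chi\geq\theta-1>0$. In both cases $Y\to\infty$.

(c) $z_*<0$. Then $Y$ has a real limit by~\eqref{eq:phys}.

(d) $\Re z_*>0$. If $w_*\in\Sigma$, then $\Im Y(w_*)=0$ because $w_*\in\partial\Omega$. Otherwise $w_*$ is real. The boundary value of $\phi$ there is $0$, since $\pi/\theta>\pi/2$. So $z_*$ is real, and $Y$ has a real limit by~\eqref{eq:Y}.

(e) $z_*=-ir$ with $r>0$. Then $w_k\in D_-$ for large $k$. By~\eqref{eq:inner} and~\eqref{eq:Y}, $Y$ has a finite limit $Y_*$ with
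\[
r\Im Y_*=\kappa-\tau+\int\Re\left(\frac{\theta x^\theta}{x^\theta-z_*^\theta}-\frac x{x+z_*}\right)\mu(\mathrm dx).
\]
This is non-negative by Lemma~\ref{l:ineq} with $\xi=x/z_*$. Being a limit of points of $\C^-$, the number $Y_*$ is real.

In every case $Y(w_k)$ tends to $\R\cup\{\infty\}$. So $Y$ is proper, and it has a constant finite degree.

\emph{Step 3: the degree is one.} Let $w_k$ be any preimage of $-k-i$. Only case (b) allows $Y\to\infty$, and there $zY$ has a positive limit. Hence $\arg z_k\to\pi$. For large $k$, all preimages of $-k-i$ thus lie in $D_+$ and satisfy $|\arg(-z)|<\pi/4$. In this sector the divided difference of~\eqref{eq:phys},
\[
-\frac{\kappa-1}{zz'}-\int\frac{\mu(\mathrm dx)}{(z-x)(z'-x)},
\]
has negative real part. So there is exactly one preimage, and it is simple. Therefore $Y\colon\Omega\to\C^-$ is a conformal bijection.

\emph{Step 4: the measure $\nu$.} On $\C^-$ define
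\[
S(y)=J\left(Y^{-1}(y)\right)-\frac\kappa y=\frac{\mathcal M(Y^{-1}(y))}y.
\]
Let $y$ tend to a point of $\R\cup\{\infty\}$. We always have $\Im(-\kappa/y)<0$. By Step 2, $\limsup\Im z\leq0$ except in the first part of case (a), where $S$ has a real limit. Hence $\limsup\Im S\leq0$ at every boundary point, and $\Im S\leq0$ on $\C^-$ by the maximum principle.

As a function of $z$, the expression~\eqref{eq:phys} maps $(-\infty,0)$ diffeomorphically onto itself and is conformal at infinity. So $S$ continues with real values across $(-\infty,\epsilon)$ for some $\epsilon>0$. Moreover $yS(y)=M(z)\to-\chi$ as $y\to-\infty$. After reflection, the Nevanlinna representation of $S$ takes the form
\[
S(y)=\int_{[\epsilon,\infty)}\frac{\sigma(\mathrm du)}{u-y},
\]
where $\sigma$ is a positive measure of mass $\chi$. Let $\nu$ be the image of $\sigma$ under $u\mapsto1/u$, completed by a mass $1-\chi$ at $0$. Then $\nu$ is a compactly supported probability measure with $\psi_\nu(y)=yS(y)$ and mean $S(0)=\mu_1/\kappa$. Evaluating on $D_+$ gives~\eqref{eq:MP} for all $z\in\C^+$.

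Finally, choose uniformly bounded non-zero diagonal matrices $F_m$ such that the empirical distribution of $F_m^\dagger F_m$ tends to $\nu$. By Silverstein's theorem, the spectrum of $m^{-1}F_mGG^\dagger F_m^\dagger$ converges to $\mu$. As in the first half of the proof, $m^{-2}\Tr(F_mGG^\dagger F_m^\dagger)\to\mu_1$ in probability. This proves (i).
\end{proof}

\section{Conclusions}

For all $\theta>0$ and $a>-1$, the quantum interpolating ensemble is the entanglement spectrum of a superposition of a triangular random state with a locally rotated copy of itself. The state is built from independent scalar variables, and post-selection on one auxiliary qubit does not bias its spectrum. The same coordinates realize the $\theta$-deformed Cauchy-Laguerre two-matrix model. For $1<\theta<2$, a Haar state filtered on its first subsystem reproduces the limiting spectrum exactly when the limiting ratio of dimensions is at least $\theta+\alpha$. We have not determined the least $n$ for which~\eqref{eq:filter} gives the density~\eqref{eq:f} at a finite $m$, nor the threshold when filters act on both subsystems.

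\end{document}
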